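# On Solving Stackelberg Games Locally: The Price of a Flat Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Ridge (FR) converges linearly to strict local Stackelberg equilibria when the follower's Hessian is invertible. An overparameterized follower violates this assumption, since its best responses form a manifold of some dimension $k\ge1$. We ask how much of the guarantee survives when the inverse is replaced by the pseudo-inverse. In zero-sum games, linear convergence survives. In general-sum games the guarantee fails whatever algorithm the leader uses, and we find the optimal rate that replaces it.

Suppose the leader has $n\ge2$ variables and the follower is generic, with a Hessian of rank at least $n$. For every $k$ outside a sparse explicit set, the best local rate with bounded overshoot is $\Theta(t^{-1/(2L-1)})$. The integer $L$ is given by a count of binary trees and equals $\log_2\log_2k+O(1)$ for fixed $n$. For example, the rate is $t^{-1/9}$ when $n=2$ and $48\le k\le921$. Once $k\ge n^2$, no overshoot that vanishes with the initial error restores a linear rate.

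## 1 Introduction

In a Stackelberg game, a leader chooses $x\in\mathbb R^n$ to minimize $f(x,y)$, and a follower answers with $y\in\mathbb R^m$ to minimize $g(x,y)$. The follower's local best responses form the *ridge*. Wang, Zhang and Ba (2020) introduced FR, in which the follower adds a correction to its gradient step that compensates for the leader's move. They proved that $z=(x,y)$ converges to a strict local Stackelberg equilibrium $z^*$ with

$$\|z_t-z^*\|\le C\rho^t\|z_0-z^*\|,\qquad \rho<1. \tag{1}$$

Apart from smoothness, their only standing assumption is that $\nabla^2_{yy}g$ is invertible.

This assumption fails whenever the follower interpolates its data with parameters to spare. The natural repair is the pseudo-inverse, which makes the smallest correction that tracks the ridge. The follower's choice among its best responses then depends on the leader's whole history, and in a general-sum game the leader cares about that choice.

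In this paper, we keep FR's follower and allow the leader any algorithm, with full knowledge of $f$ and $g$. Two effects compete. Closed loops in $x$ move the follower along its set of best responses. Each finite step also causes a small irreversible drift, so the leader has to traverse its loops slowly. Our contributions are as follows.

- We prove a lower bound for all leaders. It rules out (1) for every overparameterized follower (Theorem 1).
- We construct a matching leader. When a sign condition on the drift holds, halving an error $\varepsilon$ inside a ball of radius $\delta\in[C\varepsilon,\sqrt\varepsilon]$ takes $\Theta(\varepsilon\delta^{-2L})$ steps. Here $L$ is the nesting depth of the Lie brackets needed to span the ridge (Theorem 2).
- We compute $L$ for generic followers and verify the sign condition outside a sparse set of $k$ (Theorem 3).
- We give linear least-squares followers with one zero Hessian eigenvalue that realize every exponent $1/(2L-1)$ (Proposition 1).

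## 2 Preliminaries

### 2.1 Stackelberg games with a flat ridge

We place the point of interest at $z^*=0$. Constants $c,C>0$ may depend on the game and the learning rate, and may change from line to line.

**Assumption 1.** Near $0$, we have $g(x,y)=g_0(x)+\frac12\|h(x,y)\|^2$ with $g_0$ and $h$ smooth. The map $h$ takes values in $\mathbb R^p$, $h(0)=0$, and the Jacobian $h_y(0)$ has rank $p$. Moreover, $k:=m-p\ge1$.

The ridge $R=\{h=0\}$ has dimension $n+k$. On it, $\nabla^2_{yy}g=h_y^\top h_y$ has $k$ zero eigenvalues.

We call a local minimum of $f$ on $R$ a *local Stackelberg equilibrium*. For $k=0$, this is the definition of Wang et al. Our bounds concern reaching a given point of $R$, so they also apply to any other solution concept that selects an isolated point.

Write $u_t=x_{t+1}-x_t$ for the leader's move, which is arbitrary. The follower runs FR:

$$y_{t+1}=y_t-\eta\nabla_yg(z_t)+A(z_t)u_t,\qquad A=-(\nabla^2_{yy}g)^\dagger\,\nabla^2_{yx}g. \tag{2}$$

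Here $0<\eta<2/\|\nabla^2_{yy}g(0)\|$, and $\dagger$ inverts only the $p$ largest eigenvalues. Thus $A$ is smooth near $0$. On $R$ it equals $-h_y^\top(h_yh_y^\top)^{-1}h_x$.

A leader has *bounded overshoot* if there are a constant $K$ and a neighborhood $U$ of $0$ such that $\|z_t\|\le K\|z_0\|$ for all $t$ and all $z_0\in U$. Its *error* at time $t$ is $\sup_{z_0\in U}\|z_t\|$. Guarantee (1) implies bounded overshoot.

### 2.2 Motion along the ridge

Rotate coordinates so that $y=(a,v)\in\mathbb R^p\times\mathbb R^k$ with $h_v(0)=0$. Put $q=(x,v)$ and $w=h(z)$. Then $(q,w)$ is a smooth chart near $0$, and $q$ parameterizes $R$.

In these coordinates, the motion $\dot y=A\dot x$ on $R$ reads

$$\dot q=X(q)\dot x=\sum_{i=1}^n\dot x_iX_i(q),$$

where $X_i(0)=\partial/\partial x_i$. We write $Y\phi$ for the derivative of a function $\phi$ along a vector field $Y$, and $[Y,Z]=YZ-ZY$.

**Definition 1 (depth).** Each $X_i$ is a bracket of depth $0$. If $Y$ and $Z$ are brackets, then $[Y,Z]$ is a bracket of depth $1+\max\{\operatorname{depth}Y,\operatorname{depth}Z\}$. The *depth of the follower* is the least $L$ such that the brackets of depth at most $L$ span $\mathbb R^{n+k}$ at $0$.

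**Definition 2 (ratchet).** A *ratchet of order* $d\ge1$ is a smooth function $\phi(q)$ such that

$$\phi(0)=0,\qquad\nabla\phi(0)\ne0,\qquad\nabla^2_{xx}\phi(0)\succ0,\qquad X_i\phi=O(\|q\|^d)\ \text{ for all }i.$$

A ratchet is nearly conserved by infinitesimal moves, and the second-order effect of a finite move increases it. Every follower has the ratchet $v_1+\|x\|^2$ of order $1$. The order of a ratchet is at most $L$, since $Y\phi=O(\|q\|^{d-j})$ for each bracket $Y$ of depth $j\le d$.

## 3 Undesirable Behaviours on a Flat Ridge

Both effects already appear for the linear least-squares followers

$$g_b(x,y)=\tfrac12\|a-x+v\,b(x)\|^2,\qquad x,a\in\mathbb R^2,\quad v\in\mathbb R,\quad b(0)=0.$$

The best responses to $x$ form the line $y=(x,0)+\xi E$, with unit direction $E=(-b,1)/\sqrt{1+\|b\|^2}$ and coordinate $\xi=v\sqrt{1+\|b\|^2}$. The motion $\dot y=A\dot x$ is perpendicular to $E$, so

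$$\dot\xi=\frac{\langle b(x),\dot x\rangle}{\sqrt{1+\|b(x)\|^2}}. \tag{3}$$

**Loops move the follower.** Let $b(x)=(-x_2,x_1)$. One trip around the circle $\|x\|=\delta$ changes $\xi$ by about $2\pi\delta^2$.

FR's own leader cannot use this. Take $f=\frac12(\|x\|^2+v^2)$, whose only equilibrium is $0$. That leader descends the total derivative with learning rate $\eta_x$. On $R$, this derivative is

$$\nabla_xf+A^\top\nabla_yf=x+\frac{v\,(b(x)-vx)}{1+\|x\|^2}.$$

So every point with $x=a=0$ is fixed. The Jacobian there has eigenvalues $1$, $1-\eta$ (twice) and $1-\eta_x(1-v^2\pm iv)$. For $0<|v|<1$ and small $\eta_x$, these points have spectral radius $1$ but are not equilibria. The rotation that FR was designed to remove is also back.

**Finite steps are irreversible.** Let $b(x)=-x$. All best-response lines now pass through $(a,v)=(0,-1)$, and continuous motion preserves the distance to that point. A step (2) from the ridge is perpendicular to the current line. By Pythagoras, it increases the distance whichever way the leader moves.

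## 4 The Price of a Flat Ridge

Our first result turns a ratchet into a bound on every leader.

**Theorem 1 (lower bound).** *Suppose there is a ratchet of order $d$. Then there are $c,\delta_0>0$ and a unit vector $\ell\in\mathbb R^k$ with the following property. Let $\varepsilon=\|z_0\|>0$ and $\langle\ell,v_0\rangle\ge\frac34\varepsilon$, and consider any leader moves that achieve $\|z_T\|\le\varepsilon/2$.*

*(a) If $\|z_t\|\le\delta\le\delta_0$ for all $t\le T$, then $T\ge c\,\varepsilon\,\delta^{-2d}$.*

*(b) If $d\ge2$, then $\|z_t\|>c\,(t+1)^{-1/(d-1)}$ for some $t\le T$.*

The proof is in Appendix A. Up to errors that can be absorbed, a move $u$ changes the ratchet by at least $c\|u\|^2-C\delta^d\|u\|$. The most useful moves therefore have length about $\delta^d$, and each gains about $\delta^{2d}$.

Since a ratchet of order $1$ always exists, part (a) rules out (1) for every follower satisfying Assumption 1. Part (b) rules out every guarantee of the form $\|z_t\|\le\omega(\|z_0\|)(t+1)^{-1/(d-1)}$ with $\omega(0+)=0$, however slowly $\omega$ vanishes.

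**Remark 1 (zero-sum games).** If $f=-g$, then $f=-g_0(x)$ on $R$, so the leader has no reason to control $v$. Suppose $0$ is a nondegenerate local minimum of $-g_0$, and let $u_t=-\eta_x\nabla_xf(z_t)$ with $\eta_x$ small. By (5) in Appendix A, for some $\rho<1$,

$$\|x_{t+1}\|\le\rho\|x_t\|+C\|w_t\|,\qquad\|w_{t+1}\|\le\rho\|w_t\|+C(\|x_t\|+\|w_t\|)^2.$$

Locally, $(x_t,w_t)\to0$ linearly, and the increments of $v_t$ decay geometrically. Hence FR converges linearly to a nearby local minimax point.

### 4.1 A matching leader

**Theorem 2 (upper bound).** *Suppose the follower has finite depth $L$. Then there are $C,\delta_0>0$ with the following property. Let $z'\in R$ with $\|z'\|\le\delta_0$, and let $\varepsilon>0$ and $\delta$ satisfy*

$$\|z_0-z'\|\le\varepsilon\le\delta\le\min\{\sqrt\varepsilon,\delta_0\}.$$

*Then some sequence of $T\le C\varepsilon\delta^{-2L}$ leader moves achieves $\|z_T-z'\|\le\varepsilon/2$, with $\|z_t-z'\|\le C\delta$ throughout.*

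The leader nests loops inside loops (Appendix B). To move a distance $\delta$ along $[Y,Z]$, it makes about $1/\delta$ loops of size $\delta$ along $Y$ and $Z$. Each level of depth costs one such factor, so a displacement $\varepsilon$ needs a path of length about $\varepsilon\delta^{-L}$. Steps of length $c\delta^L$ keep the accumulated error below $\varepsilon/2$.

Theorem 2 also supports our definition of equilibrium. At a ridge point near $0$ that is not a local minimum of $f$ on $R$, the leader can lower its cost by an arbitrarily small excursion.

**Corollary 1 (optimal rate).** *Suppose the follower has depth $L$ and a ratchet of order $L$. Then every leader with bounded overshoot has error $\Omega(t^{-1/(2L-1)})$, and some such leader has error $O(t^{-1/(2L-1)})$.*

*Proof.* Apply Theorem 1(a) with $\delta=K\varepsilon$, where $\varepsilon$ is a small multiple of $t^{-1/(2L-1)}$. This gives $\|z_t\|>\varepsilon/2$.

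For the upper bound, apply Theorem 2 in stages $j=0,1,\dots$, with $z'=0$ and $\varepsilon_j=\delta_j=2^{-j}\|z_0\|$. During stage $j$ we have $\|z_t\|\le C\varepsilon_j$ and $t\le C\varepsilon_j^{1-2L}$. ∎

If $L=1$, the choice $\delta_j=\sqrt{\varepsilon_j}$ instead gives $\|z_t\|\le C\rho^t\sqrt{\|z_0\|}$. So a larger overshoot restores a linear rate at depth $1$, whereas a ratchet of order $2$ forbids this.

### 4.2 Generic followers

For $n\ge2$, build an ordered list of binary trees, called *Hall trees*.

- The trees of depth $0$ are the leaves $1<\dots<n$.
- A pair $(\alpha,\beta)$ of Hall trees is a Hall tree if $\alpha<\beta$, and either $\beta$ is a leaf or $\beta=(\beta',\beta'')$ with $\beta'\le\alpha$.
- Trees are ordered by depth, with ties broken in any fixed way.

Let $N_d$ be the number of Hall trees of depth at most $d$. For $n=2$, the sequence begins $2,3,5,11,47,923$.

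Fix $n$, $p$ and $k$. A property is *generic* if it holds whenever a certain nonzero polynomial in finitely many derivatives of $h$ at $0$ does not vanish.

**Theorem 3 (generic exponent).** *Let $p\ge n\ge2$. A generic follower has depth*

$$L=\min\{d:N_d\ge n+k\},$$

*which is $\log_2\log_2k+O(1)$ as $k\to\infty$ with $n$ fixed. It also has a ratchet of every order $d\ge2$ such that*

$$N_{d-1}+\tfrac12n(n+1)\le n+k. \tag{4}$$

The proof is in Appendix C. The two terms on the left of (4) count the linear conditions that make $\phi$ nearly conserved and those that fix the sign of its drift.

Corollary 1 therefore gives the exact generic exponent unless $n+k$ exceeds $N_{L-1}$ by less than $n(n+1)/2$. For fixed $n$, only $O(\log\log k_0)$ values $k\le k_0$ are exceptional.

Since $N_1=n(n+1)/2$, we also locate where linear rates disappear. For generic followers, $k\le n(n-1)/2$ permits a linear rate with square-root overshoot. For $k\ge n^2$, no vanishing overshoot permits one.

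**Remark 2 (exact tracking).** Suppose the follower integrated $\dot y=A\dot x$ exactly, so that there is no drift. For generic $h$ and every $k$, Lemma 6 gives a function $\phi$ with $\nabla\phi(0)\ne0$ and $|\dot\phi|\le C\delta^L\|\dot x\|$ in the $\delta$-ball. From the worst start, the leader would still need a path of length $\Omega(\varepsilon\delta^{-L})$.

## 5 Related Work

The local guarantees of Fiez et al. (2019), Wang et al. (2020) and H. Li et al. (2022) assume an invertible follower Hessian. Chae et al. (2024) relax this assumption in zero-sum games.

In general-sum problems, the closest work is that of Arbel and Mairal (2022) and Vicol et al. (2022). The former define equilibria through a selection map for Morse–Bott followers and differentiate it with the pseudo-inverse. The latter observe that a warm-started follower retains information about the leader's past. Xiao et al. (2023) and Kwon et al. (2024) handle degenerate followers by updating $y$ with gradients of $f$. This needs the follower's cooperation and lies outside our model. Chen et al. (2024) prove hardness of finding stationary points of the hyper-objective when the follower is merely convex. We know of no earlier tight local rate, over all leaders, against a follower with a singular Hessian.

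Our tools come from nonholonomic control; see Jean (2014). Reachability through brackets is the Chow–Rashevskii theorem. Nonholonomic systems admit no continuous stationary stabilizer (Brockett, 1983). Lipschitz time-varying feedback cannot stabilize them exponentially, but non-Lipschitz feedback can (M'Closkey and Murray, 1997). Our depth-one results are discrete counterparts of the last two facts. Beyond depth one, the picture differs in two ways:

- The ratchet defeats non-Lipschitz feedback as well.
- The classical motion-planning exponents count bracket *length*, because confinement is measured in the sub-Riemannian metric. Euclidean confinement leads to bracket *depth*.

Several ingredients are borrowed. Signed quadratic drifts are known obstructions to controllability (Beauchard and Marbach, 2018), and second-order drift along a manifold of minimizers appears in Blanc et al. (2020). Lemma 6 is an approximate Frobenius argument in the spirit of Krener (1984). Hall trees, their rewriting and their model vector fields are classical (Sussmann, 1986; Grayson and Grossman, 1990; Reutenauer, 1993). We include those proofs because we order the trees by depth.

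Lie brackets have also been used to study implicit bias (Z. Li et al., 2022). In games, Zhang et al. (2026) study the controllability of follow-the-regularized-leader learners, and Abdelgalil et al. (2026) study Nash equilibria of nonholonomic gradient play.

## 6 Examples

### 6.1 One zero eigenvalue

**Proposition 1.** *For each integer $d\ge1$, the follower $g_b$ with $b(x)=-x+(0,x_1^d)$ has depth $d$ and a ratchet of order $d$. Its optimal error under bounded overshoot is $\Theta(t^{-1/(2d-1)})$.*

*Proof.* Let $\phi=\xi+\sqrt{1+\|x\|^2}-1$. In the coordinates $(x,v)$, we have $\partial_v\phi(0)=1$ and $\nabla^2_{xx}\phi(0)=I$.

The map $b\mapsto b/\sqrt{1+\|b\|^2}$ is odd, with derivative $I+O(\|b\|^2)$. By (3), the pair $(X_1\phi,X_2\phi)$ therefore depends only on $x$ and equals $(0,x_1^d)+O(\|x\|^{d+2})$. So $\phi$ is a ratchet of order $d$, and $L\ge d$.

In the coordinates $(x,\phi)$, bracketing $X_2$ with $X_1$ a total of $d$ times gives $d!\,\partial_\phi$ at $0$. Hence $L=d$, and Corollary 1 applies. ∎

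### 6.2 A leader with two variables

For $n=2$, $p\ge2$ and a generic follower, Theorem 3 and Corollary 1 give the following rates.

| Flat directions $k$ | Depth $L$ | Optimal error with bounded overshoot |
|---|---|---|
| 1 | 1 | $\Theta(t^{-1})$ |
| 6 to 9 | 3 | $\Theta(t^{-1/5})$ |
| 12 to 45 | 4 | $\Theta(t^{-1/7})$ |
| 48 to 921 | 5 | $\Theta(t^{-1/9})$ |

## 7 Conclusion

The linear convergence of FR extends to overparameterized followers in zero-sum games. In general-sum games it gives way to a polynomial rate, whose exponent we determined for generic followers and leaders with bounded overshoot.

Two cases remain open: the exact exponent for the exceptional values of $k$, and the exact exponent without bounded overshoot, where Theorem 1(b) gives only a lower bound. Our results concern the follower rule (2). Other rules have different drifts.

## A Proof of Theorem 1

**Lemma 1.** *There are $r_0,C>0$ and $\rho<1$ with the following property. Suppose $r\le r_0$, and $\|z_t\|\le r$ and $\|u_t\|\le2r$ for all $t<T$. Put $S=\sum_{t<T}\|u_t\|^2$. Then $q_{t+1}=q_t+X(q_t)u_t+e_t$, where*

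$$\sum_{t<T}\|e_t\|\le Cr(\|w_0\|+S),\qquad\text{and}\qquad\|w_T\|\le\rho^T\|w_0\|+CS.$$

*Proof.* The $v$-part of $\nabla_yg$ is $h_v^\top w$, and $h_v=O(\|z\|)$. The matrix $A(z)$ differs by $O(\|w\|)$ from its value at the ridge point with the same $q$. Hence $\|e_t\|\le Cr\|w_t\|$.

Next, Taylor expansion of $h$ at $z_t$ gives

$$w_{t+1}=(I-\eta h_yh_y^\top)w_t+(h_x+h_yA)u_t+O(\|u_t\|^2+\|w_t\|^2).$$

The matrix $h_x+h_yA$ vanishes on $R$, so it is $O(\|w_t\|)$. The matrix $I-\eta h_yh_y^\top$ has norm less than $1$ at $0$. For small $r_0$, it follows that

$$\|w_{t+1}\|\le\rho\|w_t\|+C\|u_t\|^2. \tag{5}$$

Iterating and summing (5) proves both bounds. ∎

*Proof of Theorem 1.* Since $X_i\phi(0)=0$, we may rescale $\phi$ so that $\nabla\phi(0)=(0,\ell)$ with $\|\ell\|=1$. Suppose the trajectory stays in the $\delta_0$-ball. For small $\delta_0$, the hypotheses give $\phi(q_0)\ge0.7\varepsilon$ and $\phi(q_T)\le0.55\varepsilon$.

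We have $X(q_t)u_t=(u_t,0)+O(\delta_0\|u_t\|)$ and $\nabla^2_{xx}\phi(0)\succ0$. Taylor's theorem therefore gives a constant $c_1>0$, independent of small $\delta_0$, such that

$$\phi(q_{t+1})-\phi(q_t)\ge2c_1\|u_t\|^2-C\|q_t\|^d\|u_t\|-C\|e_t\|.$$

By Lemma 1 and $\|w_0\|\le C\varepsilon$, the error terms sum to at most $C\delta_0(\varepsilon+S)$. For small $\delta_0$, this is at most $0.05\varepsilon+c_1S$. Summing over $t$ yields

$$\frac{\varepsilon}{10}\le\sum_{t<T}\Big(C\|q_t\|^d\|u_t\|-c_1\|u_t\|^2\Big). \tag{6}$$

(a) Each summand in (6) is at most $C^2\delta^{2d}/(4c_1)$, which gives the bound on $T$.

(b) Suppose instead that $\|z_t\|\le c(t+1)^{-1/(d-1)}$ for all $t\le T$, where $c\le\delta_0$. Then (6) holds, and $\varepsilon\le c$. Lemma 1 gives $\|q_t\|\le C(\varepsilon+\sum_{i<t}\|u_i\|)$.

Hardy's inequality states that the running averages of a sequence have at most twice its $\ell^2$ norm. Applied to $(\varepsilon,\|u_0\|,\dots,\|u_{T-1}\|)$, it gives

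$$\sum_{t<T}\frac{\|q_t\|^2}{(t+1)^2}\le C(\varepsilon^2+S).$$

By Cauchy–Schwarz,

$$\sum_{t<T}\|q_t\|^d\|u_t\|\le c^{d-1}\sum_{t<T}\frac{\|q_t\|}{t+1}\|u_t\|\le Cc^{d-1}(\varepsilon^2+S).$$

For small $c$, inequality (6) now implies $\varepsilon/10\le c_1\varepsilon^2$. This contradicts $0<\varepsilon\le c$ once $c<1/(10c_1)$. ∎

## B Proof of Theorem 2

Extend the $X_i$ from a neighborhood of $0$ to smooth, compactly supported fields on $\mathbb R^{n+k}$. Write $e^{\tau Y}$ for the flow of $Y$.

We use the following product formula (Jean and Koseleff, 1997; Childs and Wiebe, 2013). For every $M$, there are finitely many reals $\mu_j,\nu_j$ such that

$$\prod_je^{\sigma\mu_jY}e^{\sigma\nu_jZ}=e^{\sigma^2[Y,Z]}+O(\sigma^M) \tag{7}$$

as formal power series in noncommuting $Y$ and $Z$. By Taylor expansion in $\sigma$, the corresponding composition of flows of smooth, compactly supported fields satisfies (7) uniformly in the starting point.

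**Lemma 2.** *Fix a bracket $Y$ of depth $d$ and an integer $M\ge1$. There is a constant $C$ such that, whenever $|\tau|\le\delta\le1$ and $0<s\le\delta$, there are moves $u_0,\dots,u_{T-1}$ of norm at most $s$ with the following properties.*

*(i) If $d=0$, then $T\le2\delta/s$. If $d\ge1$, then $T\le C(|\tau|+\delta^2)\delta^{-d}/s$.*

*(ii) Let $q_{t+1}=q_t+X(q_t)u_t+e_t$ with arbitrary $q_0$ and $e_t$, and put $\mathcal E=\sum_t(\|u_t\|^2+\|e_t\|)$. Then*

$$\|q_T-e^{\tau Y}q_0\|\le C(\mathcal E+\delta^M),\qquad\max_t\|q_t-q_0\|\le C(\mathcal E+\delta).$$

*Proof.* We induct on $d$, for all $M$ at once. We use repeatedly that the flow of a fixed field, for times in $[-1,1]$, is uniformly Lipschitz. The case $\tau=0$ needs no moves.

If $Y=X_i$, take $\lceil|\tau|/s\rceil$ equal steps in coordinate $i$ that sum to $\tau$. Step $t$ departs from the exact flow by at most $C\|u_t\|^2+\|e_t\|$. Transporting these errors by the remaining flow and adding them proves (ii).

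Now let $Y=[Y',Y'']$. Swapping $Y'$ and $Y''$ if necessary, assume $\tau>0$. Take formula (7) of order $M+1$, and let $K\ge1$ bound the absolute values of its coefficients. Put

$$N=\lceil K^2\tau/\delta^2\rceil,\qquad\sigma=\sqrt{\tau/N}.$$

Then $K\sigma\le\delta$ and $N\le C/\delta$.

Form a *block* by concatenating the move sequences that the induction hypothesis, with $M+1$, provides for the factors of (7). A block has a bounded number of factors. It therefore realizes $e^{\sigma^2Y}$ with error at most $C(\mathcal E_{\rm block}+\delta^{M+1})$. It also stays within $C(\mathcal E_{\rm block}+\delta)$ of its starting point.

Repeat the block $N$ times. After $j\le N$ blocks, transporting the errors by the flow of $Y$ shows that the distance to $e^{j\sigma^2Y}q_0$ is at most

$$C(\mathcal E+N\delta^{M+1})\le C(\mathcal E+\delta^M).$$

Since $j\sigma^2\le\tau\le\delta$, both bounds in (ii) follow. Finally, a block has at most $C\delta^{2-d}/s$ moves, and $N\le C(\tau+\delta^2)/\delta^2$. This proves (i). ∎

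*Proof of Theorem 2.* Choose brackets $Y_1,\dots,Y_{n+k}$ of depth at most $L$ that form a basis at $0$, and hence near $0$. Write

$$q'-q_0=\sum_j\tau_jY_j(q_0),\qquad|\tau_j|\le C_1\varepsilon,\quad C_1\ge1.$$

The composition of the flows $e^{\tau_jY_j}$ maps $q_0$ to $q'+O(\varepsilon^2)$.

Let $c,r>0$ be small constants, to be fixed below. The constants $C$ in the next three displays do not depend on them. Apply Lemma 2 to each $Y_j$ with $M=3$, step bound $s=c\delta^L$, and $C_1\delta$ in place of $\delta$. Concatenate the resulting moves. Since $\delta^2\le\varepsilon$ and $L\ge1$, their number $T_1$ satisfies

$$T_1\le C\varepsilon\delta^{-L}/s,\qquad\text{so}\qquad S\le T_1s^2\le Cc\,\varepsilon.$$

Append $T_0$ zero moves, where $T_0$ is a constant with $\rho^{T_0}\le c$. As $\varepsilon\delta^{-2L}\ge1$, the total number of moves is $T=O(\varepsilon\delta^{-2L})$.

Since $h(z')=0$, we have $\|w_0\|\le C\varepsilon$. While the trajectory stays in the $r$-ball, Lemmas 1 and 2 give

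$$\mathcal E\le C(c+r)\varepsilon,\qquad\|z_t-z'\|\le C\delta.$$

The second bound also holds at a first exit time from that ball: apply Lemma 2 with all later errors $e_t$ set to zero. For $\delta_0$ small compared with $r$, there is therefore no exit.

At the final time, using $\delta^3\le\delta_0\varepsilon$ and $\varepsilon\le\delta_0$,

$$\|z_T-z'\|\le C(\|q_T-q'\|+\|w_T\|)\le C(\mathcal E+\delta^3+\varepsilon^2+c\varepsilon)\le C(c+r+\delta_0)\varepsilon.$$

Choosing $c$ and $r$ small, and then $\delta_0$, makes this at most $\varepsilon/2$. ∎

## C Proof of Theorem 3

List the Hall trees as $\gamma_1<\gamma_2<\cdots$. Given fields $X_1,\dots,X_n$, define the *Hall brackets* by $P_i=X_i$ for leaves and $P_{(\alpha,\beta)}=[P_\alpha,P_\beta]$.

### C.1 Counting brackets by depth

**Lemma 3.** *Every bracket of depth at most $d$ is a linear combination, with constant coefficients, of the first $N_d$ Hall brackets.*

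*Proof.* By induction on $d$, it suffices to prove the following claim. For Hall trees $\alpha<\beta$, the bracket $[P_\alpha,P_\beta]$ is a combination of Hall brackets $P_\gamma$ such that $\gamma>\alpha$, $\operatorname{depth}\gamma\le\operatorname{depth}\beta+1$, and $\gamma$ has as many leaves as $\alpha$ and $\beta$ together.

We induct on the total number of leaves. For a fixed total there are finitely many pairs, and we induct downward on $\alpha$.

If $(\alpha,\beta)$ is a Hall tree, we are done. Otherwise $\beta=(\beta',\beta'')$ with $\alpha<\beta'<\beta''$, and the Jacobi identity gives

$$[P_\alpha,P_\beta]=[[P_\alpha,P_{\beta'}],P_{\beta''}]+[P_{\beta'},[P_\alpha,P_{\beta''}]].$$

The two inner brackets have fewer leaves. They therefore expand into Hall brackets whose trees exceed $\alpha$ and have depth at most $\operatorname{depth}\beta''+1=\operatorname{depth}\beta$. Each resulting outer bracket pairs two trees that exceed $\alpha$ and have depth at most $\operatorname{depth}\beta$. Antisymmetry and the downward induction finish the proof. ∎

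Call a system of fields *triangular* if

$$X_i=\partial_{x_i}+\sum_jb_{ij}(x,v_1,\dots,v_{j-1})\,\partial_{v_j}$$

for polynomials $b_{ij}$ that vanish at $0$.

**Lemma 4.** *For every $M\ge n$, there is a triangular system on $\mathbb R^M$ whose first $M$ Hall brackets are independent at $0$.*

*Proof.* Index the coordinates $q_\gamma$ by the first $M$ Hall trees, with $q_i=x_i$ for leaves. Define $X_ix_j=\mathbf 1_{i=j}$ and $X_iq_{(\alpha,\beta)}=q_\alpha\,X_iq_\beta$. This system is triangular. We interpret $\partial_\gamma$ as zero for trees beyond the first $M$.

Let $V_j=\{q:q_\gamma=0\text{ for all }\gamma<\gamma_j\}$. Let $H_j$ consist of the Hall trees $\beta\ge\gamma_j$ that are leaves or have left subtree less than $\gamma_j$. Then $\gamma_j\in H_j$. Moreover, $H_{j+1}$ consists of the trees $(\gamma_j,(\gamma_j,\dots(\gamma_j,\beta)))$ with $i\ge0$ copies of $\gamma_j$ and $\beta\in H_j\setminus\{\gamma_j\}$.

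We claim that for $j\le M$ and $\beta\in H_j$, on $V_j$,

$$P_\beta=\kappa_\beta\sum q_{\alpha_1}\cdots q_{\alpha_r}\,\partial_{(\alpha_r,\dots(\alpha_1,\beta))},\qquad\kappa_\beta>0. \tag{8}$$

The sum is over the Hall trees of the displayed form with $r\ge0$ and $\gamma_j\le\alpha_1\le\dots\le\alpha_r$.

For $j=1$, this is the definition of the $X_i$. Suppose it holds for $j$. The fields in (8) are tangent to $V_j$, so their brackets can be computed within $V_j$. For $\beta=\gamma_j$ only $r=0$ occurs, so $P_{\gamma_j}$ is a positive constant multiple of $\partial_{\gamma_j}$ on $V_j$.

Bracketing $i$ times with this field differentiates (8) $i$ times in $q_{\gamma_j}$. Setting $q_{\gamma_j}=0$ then keeps exactly the terms in which $\gamma_j$ occurs $i$ times among the $\alpha$'s, necessarily as the first $i$. This is (8) for $j+1$.

In particular, $P_{\gamma_j}(0)$ is a positive multiple of $\partial_{\gamma_j}$ for every $j\le M$. ∎

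### C.2 Realizing the fields by a follower

For $1\le i,j\le n$, define the vectors $Q_{ij}=\frac12(\partial_{x_i}X_j+\partial_{x_j}X_i)(0)$.

**Lemma 5.** *Let $p\ge n$. Suppose a finite collection of brackets at $0$ and vectors $Q_{ij}$ is independent for some triangular system on $\mathbb R^{n+k}$. Then it is independent for a generic follower.*

*Proof.* We first construct one such follower. For $\lambda>0$, put $\bar v_j=\lambda^{-j}v_j$ and $h=a-\psi(x,v)$, where

$$\psi_i=x_i-\sum_j\lambda^{2j}\,\bar v_j\,b_{ij}(x,\bar v)\quad(i\le n),\qquad\psi_i=0\quad(n<i\le p).$$

Because $b_{il}$ depends on $\bar v_j$ only when $l>j$, for $i\le n$ we have

$$\frac{\partial\psi_i}{\partial v_j}=-\lambda^j\Big(b_{ij}+\sum_{l>j}\lambda^{2(l-j)}\,\bar v_l\,\partial_{\bar v_j}b_{il}\Big).$$

In particular, $h_v(0)=0$.

The motion $\dot y=A\dot x$ stays on the ridge and is perpendicular to the set of best responses. It is thus determined by $\dot a=\psi_x\dot x+\psi_v\dot v$ and $\dot v=-\psi_v^\top\dot a$. In the scaled variables, these equations read

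$$\dot a_i=\dot x_i+O(\lambda^2)\cdot(\dot x,\dot{\bar v})\quad(i\le n),\qquad\dot{\bar v}_j=\sum_{i\le n}\big(b_{ij}+O(\lambda^2)\big)\dot a_i.$$

All coefficients are polynomials in $(\lambda,x,\bar v)$. At $\lambda=0$, the unique solution is the given triangular system. So near the origin, the scaled fields converge to that system, with all derivatives, as $\lambda\to0$. Independence is an open condition and is unaffected by the linear rescaling. It therefore holds for small $\lambda>0$.

For general $h$, the brackets can be computed in $\mathbb R^{n+m}$ from the fields $\dot y=-h_y^\top(h_yh_y^\top)^{-1}h_x\dot x$. The $Q_{ij}$ are the symmetrized derivatives of these fields along one another, projected onto $\ker h_y(0)$. All these vectors are rational functions of finitely many derivatives of $h$ at $0$, and so is their Gram determinant. The follower above shows that this determinant is not identically zero. ∎

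### C.3 Constructing the ratchet

**Lemma 6.** *Suppose the first $N_{d-1}$ Hall brackets are independent at $0$, and a linear functional $\Lambda$ annihilates them there. Then some polynomial $\phi=\Lambda(q)+O(\|q\|^2)$ satisfies $X_i\phi=O(\|q\|^d)$ for all $i$.*

*Proof.* For $r=1,\dots,d$, we construct $\phi_r$ such that $Y\phi_r=O(\|q\|^r)$ for every bracket $Y$ of depth at most $d-r$. By Lemma 3, we can start with $\phi_1=\Lambda$.

Given $\phi_r$ with $r<d$, let $Y_1,\dots,Y_N$ be the Hall brackets of depth at most $d-r-1$. Choose linear coordinates in which $Y_i(0)=\partial_i$. Write $Y_i\phi_r=\omega_i+O(\|q\|^{r+1})$, with $\omega_i$ homogeneous of degree $r$.

The bracket $[Y_i,Y_j]$ has depth at most $d-r$, so $[Y_i,Y_j]\phi_r=O(\|q\|^r)$. Its part of degree $r-1$ is $\partial_i\omega_j-\partial_j\omega_i$, which must therefore vanish.

By the Poincaré lemma in the first $N$ coordinates, there is a homogeneous polynomial $\chi$ of degree $r+1$ with $\partial_i\chi=\omega_i$ for $i\le N$. Then $\phi_{r+1}=\phi_r-\chi$ satisfies $Y_i\phi_{r+1}=O(\|q\|^{r+1})$. Lemma 3 extends this to all brackets of depth at most $d-r-1$. Finally, take $\phi=\phi_d$. ∎

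*Proof of Theorem 3.*

**Depth.** By Lemmas 4 and 5, the first $n+k$ Hall brackets of a generic follower are independent at $0$. They have depth at most $L$. By Lemma 3, the brackets of smaller depth span at most $N_{L-1}<n+k$ dimensions. So the depth is $L$.

**Ratchet.** Let $d\ge2$ satisfy (4). Take the system of Lemma 4 with $M=N_{d-1}$. Add coordinates $v_{ij}$ for $i\le j$, with $X_lv_{ij}=\partial_{x_l}(x_ix_j)$. Then add motionless coordinates until the dimension is $n+k$. The result is triangular.

The functions $v_{ij}-x_ix_j$ are conserved, so every bracket has zero $v_{ij}$-components at $0$. On the other hand, $Q_{ij}$ has a nonzero $v_{i'j'}$-component exactly when $\{i,j\}=\{i',j'\}$. Hence the first $N_{d-1}$ Hall brackets and the vectors $Q_{ij}$ with $i\le j$ are jointly independent. By Lemma 5, the same holds for a generic follower. Only finitely many $d$ satisfy (4), so these generic conditions can be imposed together.

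For such a follower, choose $\Lambda$ to annihilate those brackets and to satisfy $\Lambda(Q_{ij})=-\mathbf 1_{i=j}$. Lemma 6 gives $\phi$ with $\nabla\phi(0)=\Lambda\ne0$ and $X_j\phi=O(\|q\|^d)$. Since $d\ge2$, differentiating $X_j\phi$ in $x_i$ at $0$ and symmetrizing gives

$$\partial_{x_i}\partial_{x_j}\phi(0)+\Lambda(Q_{ij})=0.$$

Thus $\nabla^2_{xx}\phi(0)=I$, and $\phi$ is a ratchet of order $d$.

**Growth of $L$.** We have $N_{d+1}\le n+\binom{N_d}2\le N_d^2$, so $N_d\le n^{2^d}$.

For the other direction, let $m_d=N_d-N_{d-1}$ for $d\ge1$. If $\beta$ has depth $d$, then $(\alpha,\beta)$ is a Hall tree whenever $\alpha$ is an earlier tree of depth $d$ or the last tree of depth $d-1$. Hence $m_{d+1}\ge m_d(m_d+1)/2$. Since $m_2\ge2$, we get $m_4\ge6$, and then $m_d\ge2\cdot3^{2^{d-4}}$ for $d\ge4$.

The two bounds give $L=\log_2\log_2k+O(1)$ for fixed $n$. ∎
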